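# Least Squares and Multiclass LDA beyond the Rank Condition: A Sharp Bound for Arbitrary Class Distributions

Claude

*Autonomous unpublished manuscript*

Linear Discriminant Analysis (LDA) and least squares regression on scaled class indicators produce the same projected distances when the scatter matrices satisfy a rank condition. For continuous data, that condition is essentially confined to sample sizes $n\le d+1$, where $d$ is the dimension. In this paper, we bound the discrepancy between the two methods for all $n$ and $d$. We assume only that the points are independent, and identically distributed within each class. When the smallest class size is large compared with the number $k$ of classes, we show that with high probability every discriminant eigenvalue is at least the smallest average leverage of a class, up to a vanishing error. The bound also holds with a ridge penalty. For fixed $k$, fixed positive class proportions and no penalty, its matrix form describes exactly the limits that can occur. For example, with a fixed number $k\ge3$ of equal classes and a total scatter matrix of rank $(1-\rho)n$, the worst limiting distortion between the two projections is $(1-k\rho/2)^{-1/2}$ if $\rho<2/k$, and is infinite otherwise.

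Additional Key Words and Phrases: Dimensionality reduction, linear discriminant analysis, linear regression, leverage

## 1. INTRODUCTION

High-dimensional data, such as gene expression pattern images, are often classified by applying a Nearest-Neighbor (NN) rule after an LDA projection. It is attractive to replace the eigenvalue problem of LDA by a regression, which is easier to solve, update and regularize. The replacement is justified to the extent that it preserves the distances seen by the classifier.

Ye [2007] and Ye et al. [2008, Theorem 2.1] proved that a suitable regression preserves these distances exactly if the total, between-class and within-class scatter matrices satisfy

$$\text{C1:}\qquad \operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w).$$

For independent points with densities, these ranks are almost surely $\min(n-1,d)$, $\min(k-1,d)$ and $\min(n-k,d)$. Thus, for $n>k\ge2$, condition C1 fails as soon as $n>d+1$, and the theorem then gives no information.

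Two lines of work go beyond C1. The first shows that the two methods find the same subspace, or recovers LDA from the regression through a second, data-dependent transformation [Hastie et al. 1995; Sun et al. 2010; Zhang et al. 2010; Lee and Kim 2015; Bing et al. 2026]. These identities do not say how far that transformation is from a rotation. The second gives precise high-dimensional asymptotics under a model, such as Gaussian data [Wachter 1980; Thrampoulidis et al. 2020] or a common covariance with moment conditions [Bai et al. 2018].

In this paper, we compare the two projections for independent samples from arbitrary class distributions. No moments, densities, common covariance or class separation are required. The main results are as follows:

(1) If the smallest class is large compared with $k$, then with high probability the discriminant eigenvalues are bounded below by the class leverages, up to a small error (Theorem 2.1). For linearly independent data and no penalty, all leverages equal one, which is the known exact case.

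(2) For fixed $k$, fixed positive class proportions and no penalty, the matrix form of this bound characterizes all attainable limits (Theorem 3.1).

(3) In the same regime, with $k\ge3$, we find the exact worst-case distortion as a function of the rank. It is finite precisely when the limit of $\operatorname{rank}(S_t)/n$ exceeds $1-\pi_1-\pi_2$, where $\pi_1,\pi_2$ are the two smallest class proportions (Corollary 3.1).

We know of no earlier bound of this kind for arbitrary class distributions. Results of a similar spirit are known for the probability that a random convex hull contains the origin [Wagner and Welzl 2001] and, through leverages, for the minimax risk of least squares [Mourtada 2022]. Our proof develops two earlier ideas. One is the inequality $\mathbb E[X_1X_2/\sum_iX_i^2]\ge0$ for i.i.d. scalars, from the theory of self-normalized sums [Giné et al. 1997]. The other is the counting of pivotal points of an increasing event, from percolation theory [Russo 1981].

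## 2. METHODS

The data matrix is $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. The labels $y_i\in\{1,\dots,k\}$ are fixed, $k\ge2$, and the class sizes are ordered as $1\le n_1\le\dots\le n_k$. Our only distributional assumption is the following.

**Condition S.** The points are independent, and those in class $j$ have a common distribution $\mu_j$ on $\mathbb R^d$.

We write $e$ for the vector of ones, $A^+$ for the pseudo-inverse, and $A\preceq B$ if $B-A$ is positive semidefinite.

### 2.1 An Overview of Uncorrelated and Regularized LDA

Let $J\in\mathbb R^{n\times k}$ have entries $J_{ij}=1/\sqrt{n_j}$ if $y_i=j$, and zero otherwise. Let $p\in\mathbb R^k$ have entries $\sqrt{n_j/n}$. Then $J^TJ=I$ and $Jp=e/\sqrt n$. With $\tilde X=X(I-ee^T/n)$ and $H_b=\tilde XJ/\sqrt n$, the scatter matrices are

$$S_t=\tilde X\tilde X^T/n,\qquad S_b=H_bH_b^T,\qquad S_w=S_t-S_b.$$

Fix a ridge parameter $\lambda\ge0$, and put $S=S_t+(\lambda/n)I$ and $q=\operatorname{rank}(S_b)$. Let $\alpha_1^2\ge\dots\ge\alpha_q^2>0$ be the nonzero eigenvalues of $S^+S_b$, and set $\alpha_i=0$ for $q<i\le k-1$. The LDA transformation $G\in\mathbb R^{d\times q}$ consists of corresponding eigenvectors, normalized by $G^TSG=I$. This is Uncorrelated LDA [Ye 2005] when $\lambda=0$, and regularized LDA when $\lambda>0$.

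### 2.2 Multivariate Linear Regression and Class Leverages

The indicator matrix of Ye et al. [2008] is $Y_3=\sqrt n\,(I-ee^T/n)J$. Regressing it on the data gives the weight matrix

$$W=(\tilde X\tilde X^T+\lambda I)^+\tilde XY_3=S^+H_b.$$

The hat matrix and the residual matrix of this regression, including the intercept, are

$$P=ee^T/n+\tilde X^T(\tilde X\tilde X^T+\lambda I)^+\tilde X,\qquad R=I-P.$$

Both lie between $0$ and $I$. Define

$$C=J^TPJ,\qquad h_j=\frac1{n_j}\sum_{y_i=j}P_{ii},\qquad m=\operatorname{trace}(R)=\sum_j n_j(1-h_j).$$

We call $h_j$ the *leverage* of class $j$, and $m$ the *deficiency*. For $\lambda=0$, we have $m=n-1-\operatorname{rank}(S_t)$.

The next lemma collects known algebraic facts [Hastie et al. 1995; Howland and Park 2004; Ye et al. 2008]. Appendix A verifies them in our notation.

**LEMMA 2.1.** *The following hold for every dataset.*

*(a) $W=G\operatorname{diag}(\alpha_1,\dots,\alpha_q)Q^T$, where $Q\in\mathbb R^{k\times q}$ has orthonormal columns.*

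*(b) $Cp=p$, and the remaining eigenvalues of $C$ are $\alpha_1^2,\dots,\alpha_{k-1}^2\in[0,1]$.*

*(c) If $\lambda=0$, the number of indices $i\le q$ with $\alpha_i<1$ is $\operatorname{rank}(S_b)+\operatorname{rank}(S_w)-\operatorname{rank}(S_t)$.*

By part (a), for all $x,x'\in\mathbb R^d$,

$$\alpha_q\|G^T(x-x')\|\le\|W^T(x-x')\|\le\alpha_1\|G^T(x-x')\|,$$

and both constants are attained. We call $\Delta=\alpha_1/\alpha_q$ the *distortion*, with $\Delta=1$ if $q=0$. For any test point, its nearest neighbor under $W$ is within a factor $\Delta$ of being nearest under $G$. Note that $\Delta\le1/\alpha_{k-1}$.

Part (c) contains the theorem of Ye et al. [2008]. It counts the eigenvalues that fall below one when C1 fails. We now determine how far they can fall.

### 2.3 The Leverage Bound

Our main result, proved in Appendix B, is the following.

**THEOREM 2.1.** *Assume Condition S, and fix $\lambda\ge0$ and $\varepsilon\in(0,1)$. Put*

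$$\delta(\varepsilon)=(60/\varepsilon)^k\exp(-\varepsilon^3n_1/200).$$

*With probability at least $1-\delta(\varepsilon)$,*

$$\operatorname{diag}(h_1,\dots,h_k)-\varepsilon I\ \preceq\ C\ \preceq\ I.\tag{1}$$

*On this event, $\alpha_i^2\ge h_{(i+1)}-\varepsilon$ for $1\le i\le k-1$, where $h_{(1)}\ge\dots\ge h_{(k)}$ are the ordered leverages. Moreover, for all class sizes,*

$$\mathbb E\sum_{i=1}^{k-1}(1-\alpha_i^2)\le\sum_{j=1}^k\mathbb E(1-h_j)\le\frac{\mathbb E\,m}{n_1}.\tag{2}$$

The failure probability does not involve $d$, $\lambda$ or the distributions. For fixed $\varepsilon$, it tends to zero whenever $k/n_1\to0$.

The theorem also quantifies the collapse of each class to a point, which Ye et al. [2008, Proposition 2.1] obtained under C1. For $\lambda=0$, Lemma 2.1 gives $W^TS_wW=Q\operatorname{diag}(\alpha_i^2(1-\alpha_i^2))Q^T$. Hence (1) implies

$$W^TS_wW\preceq(1-\min_jh_j+\varepsilon)\,W^TS_tW.$$

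In practice, $\lambda$ is selected from the data. The next result covers any such selection (see Appendix C).

**PROPOSITION 2.1.** *Assume Condition S and fix $\varepsilon\in(0,1)$. With probability at least $1-n\delta(\varepsilon)-2n\exp(-2\varepsilon^2n_1^2/n)$, inequality (1), with $3\varepsilon+1/n_1$ in place of $\varepsilon$, holds for all $\lambda\ge0$ simultaneously.*

### 2.4 A Bound in Terms of the Deficiency

For continuous data and $\lambda=0$, the deficiency $m=\max(n-1-d,0)$ is known before the data are collected. It is therefore useful to have a bound that involves only $m$ and the class sizes. For $0<a\le b$, define

$$\varphi(s;a,b)=\begin{cases}\left(\frac1a+\frac1b\right)\frac s4,&0\le s\le2a,\\[3pt] \left(\frac1a+\frac1b\right)\frac{a(s-a)}s,&2a\le s\le a+b,\\[3pt] 1,&s\ge a+b.\end{cases}$$

This function is continuous, nondecreasing in $s$, and unchanged when all three arguments are scaled together. It is less than one exactly when $s<a+b$. The following is proved in Appendix D.

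**THEOREM 2.2.** *Whenever (1) holds, and thus with probability at least $1-\delta(\varepsilon)$ under Condition S,*

$$\alpha_{k-1}^2\ge1-\varphi(m+\varepsilon n;\,n_1,n_2)-\varepsilon.$$

## 3. EXTREMAL EXAMPLES

In this section, we examine the sharpness of these bounds, with $\lambda=0$ throughout. In Sections 3.1 and 3.2, $k$ is fixed, $n\to\infty$ and $n_j/n\to\pi_j>0$. The dimension and the distributions may depend on $n$. Let $p^*$ have entries $\sqrt{\pi_j}$.

### 3.1 The Attainable Limits

In the limit, (1) and the identity $Cp=p$ are the only constraints on $C$ (see Appendix E).

**THEOREM 3.1.** *Let $h^*\in[0,1]^k$, and let $C^*$ be a symmetric $k\times k$ matrix. There is a sequence of models satisfying Condition S for which $(h,C)\to(h^*,C^*)$ in probability if and only if*

$$C^*p^*=p^*\qquad\text{and}\qquad\operatorname{diag}(h^*)\preceq C^*\preceq I.$$

*The class distributions can then be chosen Gaussian, with nonsingular covariance matrices.*

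### 3.2 The Threshold for Bounded Distortion

For two classes, $\Delta=1$ always. For more classes, the worst case is as follows (see Appendix F).

**COROLLARY 3.1.** *Let $k\ge3$ and $\rho\in[0,1]$. Consider sequences of models satisfying Condition S for which $\operatorname{rank}(S_t)/n\to1-\rho$ in probability.*

*(a) If $\rho<\pi_1+\pi_2$, every such sequence satisfies*

$$\Delta\le\big(1-\varphi(\rho;\pi_1,\pi_2)\big)^{-1/2}+o_P(1),$$

*and some such sequence of Gaussian models attains this limit.*

*(b) If $\rho\ge\pi_1+\pi_2$, some such sequence of Gaussian models has $\Delta\to\infty$ in probability.*

In particular, $\Delta\to1$ for all class distributions if and only if $\rho=0$. As an illustration, take three equal classes of continuous data. The worst limiting distortion is about $1.085$ when $d/n\to0.9$, and is $2$ when $d/n\to1/2$. It becomes infinite at $d/n\to1/3$. Condition C1 fails in all three cases.

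### 3.3 The Number of Classes

The requirement $k/n_1\to0$ for a vanishing error in (1) cannot be dropped (see Appendix G).

**PROPOSITION 3.1.** *For all integers $1\le d\le s$, there is a model satisfying Condition S, with $k=2d+2$ classes of size $s$ in $\mathbb R^d$, in which (1) fails with probability at least $1/2$ for every $\varepsilon<d/(50s)$.*

### 3.4 The Role of Random Sampling

No comparable bound holds for every dataset. Let $n>k\ge3$, take a unit vector $g\perp p$, and let the rows of $X$ be a basis of the orthogonal complement of $\{e,Jg\}$. Then $m=1$ and every $h_j\ge1-1/n_1$, but $C=I-gg^T$. A small generic perturbation of $X$ keeps $m=1$ and $\alpha_1$ close to one, and makes $\alpha_{k-1}$ positive but as small as we wish. A single linear dependence can thus cause arbitrarily large distortion. Theorem 2.1 shows that such data are unlikely under every choice of class distributions, once the classes are large.

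## 4. DISCUSSION

In this paper, we have extended the equivalence between least squares and LDA to a quantitative comparison that does not need condition C1. Under Condition S and for large classes, the class leverages control the distortion. For fixed $k$, fixed positive proportions and no penalty, the resulting bounds are exact in the limit.

Two questions remain. The exponent in Theorem 2.1 is of order $\varepsilon^3n_1$, and we do not know whether it can be improved to $\varepsilon^2n_1$. Also, the proof uses the linearity of the fitted values in the response. It covers the ridge path, but not the $L_1$ path of Ye et al. [2008].

## APPENDIX

### A. Proof of Lemma 2.1

PROOF. Put $A=\operatorname{diag}(\alpha_1,\dots,\alpha_q)$ and $Q=H_b^TGA^{-1}$. The range of $S_b$ lies in that of $S$, so $S_bG=SGA^2$. This gives $Q^TQ=I$ and $WQ=S^+S_bGA^{-1}=GA$. The $q$ columns of $Q$ span the range of $H_b^T$. Hence $W=WQQ^T=GAQ^T$, which is (a).

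By the definition of $P$, we have $C=pp^T+H_b^TW=pp^T+QA^2Q^T$. Since $H_bp=0$ and $0\preceq C\preceq I$, part (b) follows.

For $\lambda=0$, the eigenvalues of $S_t^+S_w$ on the range of $S_t$ are $1-\alpha_i^2$ for $i\le q$, and one otherwise. Thus exactly $\operatorname{rank}(S_t)-\operatorname{rank}(S_w)$ of the $\alpha_i$ equal one, which gives (c). □

### B. Proof of Theorem 2.1

We consider samples $Z$ of varying size, always with the same $\lambda$. The residual matrix of a sample is characterized by

$$v^TR(Z)v=\min_{w,w_0}\ \sum_i(v_i-w^Tx_i-w_0)^2+\lambda\|w\|^2.\tag{3}$$

We write $Z\setminus i$ for the sample with point $i$ deleted.

**LEMMA B.1.** *Pad $R(Z\setminus i)$ with a zero row and column in position $i$. Then $R(Z)-R(Z\setminus i)$ is positive semidefinite, with trace at most one.*

PROOF. By (3), minimizing $v^TR(Z)v$ over $v_i$ gives the quadratic form of $R(Z\setminus i)$. Let $r$ be column $i$ of $R=R(Z)$. The difference is therefore $rr^T/R_{ii}$, or zero if $R_{ii}=0$. Its trace is at most one because $R^2\preceq R$. □

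**LEMMA B.2.** *Fix a sample $Z$. Append two points $x,x'$, and let $\kappa_Z(x,x')$ be the off-diagonal entry of the new hat matrix that corresponds to them. For every finite signed measure $\nu$ on $\mathbb R^d$,*

$$\iint\kappa_Z(x,x')\,d\nu(x)\,d\nu(x')\ge0.$$

PROOF. Add the penalty $\omega(\|w\|^2+w_0^2)$ to (3), with $\omega>0$. As $\omega\downarrow0$, the minimum converges to (3) for every $v$, so the hat matrices converge. Their entries are bounded by one. By dominated convergence, it suffices to treat $\omega>0$.

Write $\hat x=(x^T,1)^T$, and define

$$A=\operatorname{diag}((\lambda+\omega)I_d,\omega)+\sum_{z\in Z}\hat z\hat z^T,\qquad u=A^{-1/2}\hat x,\qquad u'=A^{-1/2}\hat x'.$$

With $U=[u,u']$, the relevant $2\times2$ block of the hat matrix is $U^T(I+UU^T)^{-1}U=I-(I+U^TU)^{-1}$. Its off-diagonal entry is

$$\frac{u^Tu'}{(1+\|u\|^2)(1+\|u'\|^2)-(u^Tu')^2}=\sum_{r\ge0}\psi_r(x)^T\psi_r(x'),\qquad\psi_r(x)=\frac{u^{\otimes(2r+1)}}{(1+\|u\|^2)^{r+1}}.$$

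Each $\psi_r$ is bounded. All terms of the series have the same sign, so their absolute values sum to at most one. We may therefore integrate term by term, obtaining $\sum_r\|\int\psi_r\,d\nu\|^2\ge0$. □

Next, fix class scores $f\in\mathbb R^k$ with $\sum_jn_jf_j^2=1$, so that $f_j^2\le1/n_1$. For a labeled sample $Z$ of any size, put

$$v_i=f_{y_i},\qquad F(Z)=v^TR(Z)v,\qquad T(Z)=\sum_iR_{ii}(Z)v_i^2.$$

By Lemma B.1, adding a point does not decrease $F$, and increases $T$ by at most $1/n_1$.

**LEMMA B.3.** *Under Condition S, for all $\tau\ge0$ and $\eta>0$, the sample with class sizes $n_1,\dots,n_k$ satisfies*

$$\Pr(F\ge\tau+\eta,\ T\le\tau)\le2^k\exp(-\eta^3n_1/78).$$

PROOF. Denote the probability by $b_0$, and assume $b_0>0$. Since $F\le\|v\|^2=1$ for this sample, we have $\tau+\eta\le1$.

*Step 1: An increasing event.* Let $a\in\mathbb Z_{\ge0}^k$ denote the vector of class sizes of a sample, and let $|a|=\sum_ja_j$. Set $\chi(Z)=1$ if

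$$a_j\ge n_j\ \text{ for all }j,\qquad F(Z)\ge\tau+\eta,\qquad T(Z)\le\tau+\frac{|a|-n}{n_1},$$

and $\chi(Z)=0$ otherwise. Adding a point preserves these three conditions. Hence $\chi(Z\setminus i)\le\chi(Z)$.

Let $Z_a$ consist of $a_j$ independent draws from each $\mu_j$, and put $b(a)=\mathbb E\chi(Z_a)$. Then $b(a)\ge b_0$ if all $a_j\ge n_j$, and $b(a)=0$ otherwise. Set $\beta=\eta^2/13$ and $\gamma=\exp(-\beta)$. For a function $\Phi$ of samples, define

$$\langle\Phi\rangle=\sum_a\gamma^{|a|}\,\mathbb E\,\Phi(Z_a),\qquad\text{and put}\qquad\ell=\frac{\langle(|a|-n)\chi\rangle}{n_1\langle\chi\rangle}.$$

All functions used below are bounded by polynomials in $|a|$, so the sums converge absolutely.

*Step 2: Positivity.* Define $u=u(Z)$ by $u_i=v_i\,\chi(Z\setminus i)$. Consider an ordered pair of distinct points, from classes $j$ and $l$, and let $a$ now count the remaining points. The number of such pairs is $(a_j+1)(a_l+1)$ if $j\ne l$, and $(a_j+1)(a_j+2)$ if $j=l$. By Condition S,

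$$\Big\langle\sum_{i\ne i'}P_{ii'}u_iu_{i'}\Big\rangle=\sum_a\gamma^{|a|+2}\Big[\sum_{j,l}(a_j+1)(a_l+1)f_jf_lK_{jl}(a)+\sum_j(a_j+1)f_j^2K_{jj}(a)\Big],\tag{4}$$

where

$$K_{jl}(a)=\mathbb E\iint\kappa_{Z_a}(x,x')\,\chi(Z_a+(x,j))\,\chi(Z_a+(x',l))\,d\mu_j(x)\,d\mu_l(x').$$

Here $Z_a+(x,j)$ is $Z_a$ with the point $x$ appended to class $j$.

For any $c\in\mathbb R^k$, condition on $Z_a$ and apply Lemma B.2 to $d\nu(x)=\sum_jc_j\chi(Z_a+(x,j))\,d\mu_j(x)$. This gives $c^TK(a)c\ge0$. Thus $K(a)$ is positive semidefinite, and (4) is nonnegative. Since $R_{ii'}=-P_{ii'}$ for $i\ne i'$,

$$\langle u^TRu\rangle\le\Big\langle\sum_iR_{ii}u_i^2\Big\rangle\le\langle\chi T\rangle\le(\tau+\ell)\langle\chi\rangle.\tag{5}$$

*Step 3: Pivotal points.* Let $z=\chi v-u$. By monotonicity, $z_i^2=v_i^2(\chi(Z)-\chi(Z\setminus i))$. Let $e_j$ be the $j$-th coordinate vector, with $b(a-e_j)=0$ if $a_j=0$. Using $R\preceq I$ and then shifting the summation index, we obtain

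$$\begin{aligned}\langle z^TRz\rangle&\le\sum_jf_j^2\sum_a\gamma^{|a|}a_j\big(b(a)-b(a-e_j)\big)\\&=\sum_jf_j^2\sum_a\gamma^{|a|}b(a)\big(a_j-\gamma(a_j+1)\big)\\&\le(1-\gamma)\Big\langle\chi\sum_ja_jf_j^2\Big\rangle\le\beta(1+\ell)\langle\chi\rangle.\end{aligned}\tag{6}$$

The last step uses $\sum_ja_jf_j^2\le1+(|a|-n)/n_1$ when $\chi=1$.

The map $w\mapsto\langle w^TRw\rangle^{1/2}$ is a seminorm on vector-valued functions of samples. Also, $\chi v=u+z$ and $\langle\chi F\rangle\ge(\tau+\eta)\langle\chi\rangle$. The triangle inequality, (5) and (6) therefore give

$$\sqrt{\tau+\eta}-\sqrt{\tau+\ell}\le\sqrt{\beta(1+\ell)}.$$

If $\ell\le\eta/3$, the left side is at least $\eta/3$, because $\tau+\eta\le1$. The right side is then at most $\eta\sqrt{4/39}<\eta/3$, a contradiction. Hence $\ell>\eta/3$.

*Step 4: Comparison with $b_0$.* Apply Jensen's inequality to the probability weights proportional to $\gamma^{|a|}b(a)$. Using $b_0\le b(a)\le1$ on their support,

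$$\exp(\beta n_1\ell/2)\le\frac{\sum_a\gamma^{(|a|-n)/2}b(a)}{\sum_a\gamma^{|a|-n}b(a)}\le\frac{(1-\sqrt\gamma)^{-k}}{b_0(1-\gamma)^{-k}}\le\frac{2^k}{b_0}.$$

Since $\beta\ell/2>\eta^3/78$, the lemma follows. □

PROOF OF THEOREM 2.1. The upper bound in (1) always holds. For the lower bound, let $M=\operatorname{diag}(h)-C$, whose eigenvalues lie in $[-1,1]$. For a unit vector $g$ and the scores $f_j=g_j/\sqrt{n_j}$, we have $v=Jg$ and $g^TMg=F-T$.

By the usual volume bound, the unit sphere has a $(\sqrt\varepsilon/4)$-net with at most $(9/\sqrt\varepsilon)^k$ points. Suppose that $M$ has an eigenvalue larger than $\varepsilon$. Some net point $g$ makes an angle $\theta$ with a top eigenvector such that $\sin^2\theta\le\varepsilon/16$. For this point,

$$F-T\ge\varepsilon-2\sin^2\theta\ge7\varepsilon/8.$$

Round $T$ up to a multiple $\tau$ of $\varepsilon/8$. Then $T\le\tau$ and $1\ge F\ge\tau+3\varepsilon/4$, so there are at most $8/\varepsilon$ possible values of $\tau$. By Lemma B.3 and a union bound, the failure probability is at most

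$$\frac8\varepsilon\Big(\frac{18}{\sqrt\varepsilon}\Big)^k\exp\Big(-\frac{27\varepsilon^3n_1}{64\cdot78}\Big)\le\delta(\varepsilon),$$

where we used $k\ge2$. This proves (1). The eigenvalue bounds follow from the min-max principle and Lemma 2.1(b).

For (2), take distinct points $i,i'$ of class $j$ and condition on all other points. Lemma B.2 with $\nu=\mu_j$ gives $\mathbb EP_{ii'}\ge0$. Hence $\mathbb EC_{jj}\ge\mathbb Eh_j$. Now sum over $j$, and use $\operatorname{trace}(I-C)=\sum_{i=1}^{k-1}(1-\alpha_i^2)$ and $m\ge n_1\sum_j(1-h_j)$. □

### C. Proof of Proposition 2.1

PROOF. Set $P(\infty)=ee^T/n$. Theorem 2.1 applies at $\lambda=\infty$, since this is the hat matrix of identically zero data. The matrix $P(\lambda)$ is continuous and nonincreasing on $[0,\infty]$. Thus $\mathbb Em(\lambda)$ is continuous and nondecreasing, with values in $[0,n-1]$. Choose a deterministic grid of at most $n$ points, including $0$ and $\infty$, on which its successive increments are at most one.

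By Lemma B.1, replacing one point changes $m(\lambda)$ by at most one. The bounded differences inequality [McDiarmid 1989] therefore gives

$$\Pr\big(|m(\lambda)-\mathbb Em(\lambda)|>\varepsilon n_1\big)\le2\exp(-2\varepsilon^2n_1^2/n).$$

With the stated probability, no such deviation occurs on the grid, and (1) holds at every grid point. If $\lambda$ lies between adjacent grid points $\lambda'<\lambda''$, then

$$C(\lambda)\succeq C(\lambda'')\succeq\operatorname{diag}(h(\lambda''))-\varepsilon I,$$

$$h_j(\lambda)-h_j(\lambda'')\le\frac{m(\lambda'')-m(\lambda')}{n_1}\le2\varepsilon+\frac1{n_1}.$$

Together, these prove the claim. □

### D. Proof of Theorem 2.2

**LEMMA D.1.** *Let $0\le r_j\le n_j$ and $s=\sum_jr_j$. For every $f\in\mathbb R^k$,*

$$\min_c\sum_jr_j(f_j-c)^2\le\varphi(s;n_1,n_2)\sum_jn_jf_j^2.$$

PROOF. Write $\varphi=\varphi(s;n_1,n_2)$. If $s=0$ or $s\ge n_1+n_2$, take $c=0$. Otherwise $0<\varphi<1$. We first show that for distinct classes $j,l$, and for $0<x\le n_j$ and $0<y\le n_l$ with $x+y\le s$,

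$$\frac1{n_j}+\frac1{n_l}\le\varphi\cdot\Big(\frac1x+\frac1y\Big).\tag{7}$$

By symmetry, assume $j<l$, so that $n_l\ge n_2$. With $a=n_j$ and $t=\min(a,s/2)$,

$$\Big(\frac1{n_j}+\frac1{n_l}\Big)\frac{xy}{x+y}\le\Big(\frac1a+\frac1{n_2}\Big)\frac{t(s-t)}s.$$

The right side equals $\varphi$ at $a=n_1$, and it is nonincreasing for $a\ge n_1$. This is clear for $a\ge s/2$. For $a\le s/2$ it equals $(a+n_2)(s-a)/(n_2s)$, whose derivative has the sign of $s-n_2-2a<0$. This proves (7).

If $r_j\le\varphi n_j$ for all $j$, take $c=0$. Otherwise fix $j$ with $r_j>\varphi n_j$, and put $y=s-r_j$. If $y=0$, take $c=f_j$.

In the remaining case, let $l$ be a smallest class other than $j$, and let $y'=\min(y,n_l)$. Applying (7) to $r_j$ and $y'$ gives $y'<\varphi n_l<n_l$. Thus $y'=y$, and $\sigma=1/y-1/(\varphi n_l)$ is positive. By the Cauchy–Schwarz inequality,

$$y(f_i-c)^2\le\varphi n_lf_i^2+c^2/\sigma.$$

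Multiply by $r_i/y$ and sum over $i\ne j$. These weights sum to one, and $n_l\le n_i$, so

$$\sum_{i\ne j}r_i(f_i-c)^2\le\varphi\sum_{i\ne j}n_if_i^2+c^2/\sigma.$$

Finally, $\min_c\{r_j(f_j-c)^2+c^2/\sigma\}=f_j^2/(1/r_j+\sigma)$, which is at most $\varphi n_jf_j^2$ by (7). □

PROOF OF THEOREM 2.2. Put $r_j=n_j(1-h_j+\varepsilon)/(1+\varepsilon)$. Then $0\le r_j\le n_j$ and $\sum_jr_j\le m+\varepsilon n$. Let $g$ be a unit vector and $f_j=g_j/\sqrt{n_j}$. Since $(I-C)p=0$, applying (1) to $g-c\sqrt n\,p$ gives

$$g^T(I-C)g\le(1+\varepsilon)\min_c\sum_jr_j(f_j-c)^2\le(1+\varepsilon)\,\varphi(m+\varepsilon n;n_1,n_2).$$

Maximize over $g$ and use $\varphi\le1$. □

### E. Proof of Theorem 3.1

PROOF. Necessity follows from Theorem 2.1 and $Cp=p$.

For sufficiency, suppose first that all $h_j^*=1$. Then $C^*=I$, and standard Gaussian data with $d=n$ suffice. Otherwise, put

$$D=I-\operatorname{diag}(h^*),\qquad\rho=p^{*T}Dp^*>0,\qquad L=D-Dp^*p^{*T}D/\rho.\tag{8}$$

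Then $g^TLg=\min_c(g-cp^*)^TD(g-cp^*)$. The matrix $A=I-C^*$ satisfies $Ap^*=0$ and $0\preceq A\preceq D$, so $0\preceq A\preceq L$. We construct data with $I-C\to L$, and then add features to lower this limit to $A$. All limits are in probability.

*Step 1.* Give class $j$ its own block of $d_j=\lfloor h_j^*n_j\rfloor$ coordinates. Let its points be standard Gaussian on that block and zero elsewhere. The projector $R_0$ onto the null space of $X$ is block diagonal, and block $j$ projects onto a uniformly random subspace of dimension $n_j-d_j$.

Hence $J^TR_0J$ is diagonal, and its $j$-th entry has mean $1-d_j/n_j$ and variance $O(1/n_j)$. It therefore tends to $D$. Including the intercept gives $R=R_0-R_0ee^TR_0/(e^TR_0e)$. Since $e=\sqrt n\,Jp$, we obtain $J^TRJ\to L$. Also, $\operatorname{trace}(R)/n\to\rho$.

*Step 2.* Fix $B\in\mathbb R^{k\times k}$. Append $k$ features, given by the columns of $\Xi=\sqrt n\,JB+\Gamma$, where $\Gamma$ is an independent $n\times k$ standard Gaussian matrix. Condition S still holds. For large $n$, the new residual matrix is almost surely

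$$R'=R-R\Xi(\Xi^TR\Xi)^{-1}\Xi^TR.$$

Since $R_0-R'$ is a projector of rank $k+1$, the leverages tend to $h^*$.

We have $\mathbb E\|J^TR\Gamma\|_F^2\le k^2$. Given $R$, the matrix $\Gamma^TR\Gamma$ is Wishart with $\operatorname{trace}(R)$ degrees of freedom, so $\Gamma^TR\Gamma/n\to\rho I$. Consequently,

$$J^TR'J\to L-LB(B^TLB+\rho I)^{-1}B^TL=L^{1/2}\big(I+L^{1/2}BB^TL^{1/2}/\rho\big)^{-1}L^{1/2}.$$

Write $A=L^{1/2}ML^{1/2}$, where $0\preceq M\preceq I$ and $M$ is the identity on the null space of $L$. If $M$ is invertible, the choice $B=\sqrt\rho\,(L^+)^{1/2}(M^{-1}-I)^{1/2}$ gives the limit $A$. Otherwise, use $(1-t)M+tI$ in place of $M$, and let $t\downarrow0$ sufficiently slowly with $n$.

*Step 3.* For large $n$, the matrix $[e,X^T]$ of the constructed data has full column rank almost surely. The hat matrix is continuous at such data. We may therefore add independent $N(0,\sigma_n^2I)$ noise to each point, with $\sigma_n>0$ so small that the limits are unchanged. All class covariances are then nonsingular. □

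### F. Proof of Corollary 3.1

PROOF. We have $m/n\to\rho$. The upper bound in (a) follows from Theorem 2.2 and $\Delta\le1/\alpha_{k-1}$, by letting $n\to\infty$ and then $\varepsilon\downarrow0$.

For the examples we use Theorem 3.1. Its models have densities and $d\ge k$, so $q=k-1$ almost surely. They satisfy $m/n\to\sum_j\pi_j(1-h_j^*)$. The case $\rho=0$ is given by $C^*=I$ and all $h_j^*=1$.

For $0<\rho<\pi_1+\pi_2$, put $x=\min(\pi_1,\rho/2)$ and $y=\rho-x\le\pi_2$. Choose $h^*$ so that $D=\operatorname{diag}(x/\pi_1,y/\pi_2,0,\dots,0)$, and let $C^*=I-L$, with $L$ as in (8). This is admissible because $Lp^*=0$ and $0\preceq L\preceq D$. The matrix $L$ has rank one, and

$$\operatorname{trace}(L)=\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)\frac{xy}\rho=\varphi(\rho;\pi_1,\pi_2).$$

Thus $\alpha_{k-1}^2\to1-\varphi(\rho;\pi_1,\pi_2)$, while $\alpha_1\to1$ because $k\ge3$.

For (b), take $h_1^*=h_2^*=0$, and $1-h_j^*=(\rho-\pi_1-\pi_2)/(1-\pi_1-\pi_2)$ for $j\ge3$. Let $C^*=I-gg^T$, where $g\perp p^*$ is a unit vector supported on the first two coordinates. This pair is admissible, and gives $\alpha_{k-1}\to0$ and $\alpha_1\to1$. □

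### G. Proof of Proposition 3.1

PROOF. Let the first two classes be uniform on the coordinate vectors $e_1,\dots,e_d$. For each $l\le d$, add two classes that are point masses at $\pm e_l/\sqrt{2s}$. Let $N_l$ be the number of points of the first two classes at $e_l$, and let $U_l$ be the number from class 1 minus the number from class 2.

Define $v$ to be $1$ on class 1, $-1$ on class 2, and $\mp U_l/\sqrt{2s}$ on the class at $\pm e_l/\sqrt{2s}$. Then $e^Tv=0$ and $Xv=0$, so $Pv=0$. Writing $v=Jg$, we have

$$g^TCg=0,\qquad\|g\|^2=2s+\sum_lU_l^2.$$

The rows of $X$ are orthogonal, with squared norms $N_l+1$, and $P$ dominates the projector onto their span. Hence

$$g^T\operatorname{diag}(h)g=\sum_iP_{ii}v_i^2\ge\sum_l\frac{N_l}{N_l+1}\ge\frac12\,\#\{l:N_l>0\}.$$

We have $\mathbb E\sum_lU_l^2\le2s$. The expected number of indices with $N_l=0$ is $d(1-1/d)^{2s}\le d\exp(-2)$. By Markov's inequality, each of the events $\sum_lU_l^2>8s$ and $\#\{l:N_l=0\}>3d/5$ has probability at most $1/4$. Outside them, $\|g\|^2\le10s$ and $g^T\operatorname{diag}(h)g\ge d/5$. Inequality (1) then requires $\varepsilon\ge d/(50s)$. □

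## REFERENCES

BAI, Z., CHOI, K. P., AND FUJIKOSHI, Y. 2018. Limiting behavior of eigenvalues in high-dimensional MANOVA via RMT. *Ann. Statist. 46*, 6A, 2985–3013.

BING, X., LI, B., AND WEGKAMP, M. 2026. A new regression lens on multi-class classification. arXiv:2402.14260.

GINÉ, E., GÖTZE, F., AND MASON, D. M. 1997. When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab. 25*, 3, 1514–1531.

HASTIE, T., BUJA, A., AND TIBSHIRANI, R. 1995. Penalized discriminant analysis. *Ann. Statist. 23*, 1, 73–102.

HOWLAND, P. AND PARK, H. 2004. Generalizing discriminant analysis using the generalized singular value decomposition. *IEEE Trans. Pattern Anal. Mach. Intell. 26*, 8, 995–1006.

LEE, K. AND KIM, J. 2015. On the equivalence of linear discriminant analysis and least squares. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

MCDIARMID, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 148–188.

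MOURTADA, J. 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist. 50*, 4.

RUSSO, L. 1981. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete 56*, 229–237.

SUN, L., CERAN, B., AND YE, J. 2010. A scalable two-stage approach for a class of dimensionality reduction techniques. In *Proceedings of the ACM SIGKDD Conference*.

THRAMPOULIDIS, C., OYMAK, S., AND SOLTANOLKOTABI, M. 2020. Theoretical insights into multiclass classification: A high-dimensional asymptotic view. arXiv:2011.07729.

WACHTER, K. W. 1980. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist. 8*, 5, 937–957.

WAGNER, U. AND WELZL, E. 2001. A continuous analogue of the upper bound theorem. *Discrete Comput. Geom. 26*, 205–219.

YE, J. 2005. Characterization of a family of algorithms for generalized discriminant analysis on undersampled problems. *J. Mach. Learn. Res. 6*, 483–502.

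YE, J. 2007. Least squares linear discriminant analysis. In *Proceedings of the International Conference on Machine Learning*.

YE, J., CHEN, J., JANARDAN, R., AND KUMAR, S. 2008. Developmental stage annotation of Drosophila gene expression pattern images via an entire solution path for LDA. *ACM Trans. Knowl. Discov. Data 2*, 1, Article 4.

ZHANG, Z., DAI, G., XU, C., AND JORDAN, M. I. 2010. Regularized discriminant analysis, ridge regression and beyond. *J. Mach. Learn. Res. 11*, 2199–2228.
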